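# From Space to Alternation: Savitch's Construction Is Optimal for Positive QBF Translations of Linear Second-Order Datalog

Claude

*Autonomous unpublished manuscript*

## Abstract

Charalambidis, Kostopoulos and Rondogiannis propose to implement Stratified Linear Second-Order Datalog$^\neg$ by compiling it to Quantified Boolean Formulas (QBFs) with Savitch's construction. For relational parameters of arity $d$ over $n$ constants, this uses about $n^{2d}$ quantified variables, although a goal occupies only $O(n^d)$ bits. We prove that the square is unavoidable for *positive* translations, in which the database atoms are unnegated free variables. For every $d\ge1$ we give a five-rule negation-free program whose positive translations of polynomial size need $\Omega(n^{2d})$ quantified variables. For each fixed polynomial size bound, a program of the same form also needs $\Omega(n^d/\log n)$ quantifier blocks. Matching translations exist for all negation-free programs of the fragment. The proof constructs monotone functions of only $s^{O(1)}$ variables that have monotone nondeterministic branching programs of size $2^{O(s)}$ but need monotone formulas of size $2^{\Omega(s^2)}$. This extends the quadratic gap of Karchmer and Wigderson from logarithmic to polynomial space.

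## 1 Introduction

Many logic programming systems work by compiling a program and its data to a propositional problem, which is then passed to a solver. Charalambidis, Kostopoulos and Rondogiannis (2026) have recently suggested this route for a higher-order language. They prove that Stratified Linear Datalog$^\neg$ of order $k+1$ captures $(k-1)$-$\mathsf{EXPSPACE}$, so that its second-order fragment captures $\mathsf{PSPACE}$. They then outline a translation of this fragment to QBF.

The translation treats a linear derivation as a path in a graph of goals and halves the path repeatedly (Savitch 1970; Stockmeyer and Meyer 1973). If relational parameters have arity $d$ and there are $n$ constants, then a goal has about $n^d$ bits and about $n^d$ halvings are needed. Each halving quantifies new copies of a goal. The result has about $n^d$ quantifier blocks and $n^{2d}$ variables. Both numbers matter to a solver, and it is natural to ask how far they can be reduced.

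In this paper we answer this question for *positive* translations of negation-free programs. Such a translation is a QBF whose free variables are the possible database atoms, none of which is negated. Its quantified variables may mean anything, and it need not follow the rules of the program. Some restriction of this kind is needed at present: without positivity, our lower bound would imply that $\mathsf{PSPACE}$ does not have polynomial-size formulas. Table 1 summarizes the results.

**Table 1.** Worst-case cost of positive translations of negation-free programs with relations of arity at most $d$ as parameters or variables. The first two rows concern translations of polynomial size. Entries with a "$*$" assume size at most $n^\eta$, for an arbitrary constant $\eta$ on which the hard program depends.

| Resource | Upper bound (Theorem 3) | Lower bound (Theorem 1) |
|---|---|---|
| Quantified variables | $O(n^{2d})$ | $\Omega(n^{2d})$ |
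| Quantifier blocks | $O(n^d/\log n)$ | $\Omega(n^d/\log n)^*$ |
| Variables, given $r\le n^d$ blocks | $r\,n^d\,2^{O(n^d/r)}$, with $O(r)$ blocks | $\Omega(r\,n^d)\,2^{\Omega(n^d/r)}\,{}^*$ |

The closest earlier result is that of Karchmer and Wigderson (1990): reachability in a graph with $2^s$ vertices needs monotone depth $\Omega(s^2)$. In their setting every edge is a separate input. The same is true of the size–depth tradeoffs of Rossman (2024), and the quantifier lower bounds of Buss and Johnson (2010) for iterated definitions concern uninterpreted predicates. In our setting the graph has exponentially many vertices but is determined by polynomially many facts. Applied to a graph that fits in the database, the Karchmer–Wigderson theorem gives only $\Omega(\log^2 n)$ variables.

Polynomial lower bounds on monotone depth are known (Raz and McKenzie 1999), but we need a bound that is the *square of the nondeterministic space*. To our knowledge, no such gap was known when the space is polynomially related to the input length. For the analogous comparison of standard and reversible pebbling, Chan et al. (2015) obtain a factor logarithmic in the size of the graph.

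Our construction belongs to the tradition of compressing a hard instance into few variables (Razborov 2016; Grohe et al. 2023; de Rezende et al. 2024; see also Göös et al. 2024). Those works force large depth when the width or size of a proof or circuit is restricted. We need an upper bound of a different kind, namely a single path of small configurations.

The main contributions of the paper are the following:

- **Lower Bound for Positive Translations.** A five-rule program for moving tokens has the lower bounds of Table 1. These depend only on its query, so rewriting the program does not help.
- **Space versus Depth in Monotone Computation.** We separate nondeterministic space $O(s)$ from depth $o(s^2)$ for monotone computation on $s^{O(1)}$ inputs. The new ingredient is a polynomial-size system of local constraints describing a computation that keeps computing the addresses at which its next configuration must be stored.
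- **Matching Upper Bound.** We work out the proposed translation for all negation-free programs of the fragment, including those with recursive lower strata.

Sections 2 and 3 define the language and the translations. Section 4 gives the lower bound, with two lemmas proved in the Appendix, and Section 5 gives the upper bound.

## 2 Stratified Linear Second-Order Datalog: Preliminaries

We use the negation-free second-order part of the language of Charalambidis et al. (2026). We write $[n]=\{1,\dots,n\}$, and logarithms have base 2.

A variable denotes either an individual or a relation on individuals. A predicate constant takes a fixed sequence of individuals and relations as arguments. *Expressions* are built from variables and predicate constants by well-typed application, which may be partial. An *atom* is an expression of Boolean type. A *rule* has the form $\mathsf p(\mathsf R_1,\dots,\mathsf R_j)\leftarrow \mathsf L_1,\dots,\mathsf L_m$, where the $\mathsf R_i$ are distinct variables and each $\mathsf L_i$ is an atom or an equality of individuals. Variables that occur only in the body are existentially quantified. *Input* predicates are first-order and have no rules.

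**Definition 1.** A negation-free program is *stratified linear* if its predicate constants can be assigned to numbered strata so that every rule satisfies the following conditions:

1. No predicate in the body has a higher stratum than the head.
2. Every predicate inside an argument has a lower stratum than the head.
3. At most one body atom contains a predicate of the stratum of the head.

The *width* of the program is the largest arity of its relation variables and relational parameters.

From now on, *program* means a negation-free stratified linear second-order program with a distinguished nullary predicate `accept`. A *database* is a set of ground input atoms over the universe $[n]$. The strata are evaluated in increasing order. Each receives the least interpretation closed under its rules, given the lower strata. This agrees with the stable model used by Charalambidis et al. (2026). The program *accepts* a database if `accept` is true.

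## 3 Positive Translations to QBF

We regard the ground input atoms over $[n]$ as Boolean variables, so that a database is a truth assignment to them.

**Definition 2.** A *positive translation* of a program for universe size $n$ is a formula
$$Q_1\vec x_1\cdots Q_r\vec x_r\ \varphi,\qquad Q_i\in\{\exists,\forall\},$$
that is true exactly on the databases that the program accepts. The blocks $\vec x_i$ are disjoint nonempty lists of Boolean variables. The matrix $\varphi$ is a formula built by binary $\wedge$ and $\vee$ from constants, quantified variables, negated quantified variables, and *unnegated* input atoms. We write $r$ for the number of blocks, $v$ for the number of quantified variables, and $\ell$ for the number of leaves of $\varphi$.

We do not require the translation to be computable from $n$.

**Example 1.** The following program $\mathsf{Token}_{d,e}$ describes a controller that moves tokens between places. The variables `X`, `Y`, `Z` abbreviate $d$-tuples, which name places. The variables `Q`, `Q'` abbreviate $e$-tuples, which name control states.

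```
accept        :- start(Q), reach(init,Q).
reach(S,Q)    :- final(Q).
reach(S,Q)    :- step(Q,X,Y,Q'), S(X), reach(move(S,X,Y),Q').
move(S,X,Y,Z) :- S(Z), other(X,Z).
move(S,X,Y,Z) :- Z = Y.
```

The input predicates are `start`, `final`, `init`, `step` and `other`. If `other` is inequality, then `move(S,X,Y)` denotes $(\mathtt S\setminus\{\mathtt X\})\cup\{\mathtt Y\}$. The program is stratified linear, with `move`, `reach` and `accept` in successive strata above the inputs, and its width is $d$.

In the scheme of Charalambidis et al., one step of `reach` becomes a disjunction over the `step` facts of the database. Equivalently, it is a disjunction over all possible `step` atoms, each guarding its own disjunct. Repeated halving never negates this formula, so the `step` atoms remain unnegated. Our lower bound uses positivity only for these atoms. ∎

## 4 Lower Bound for Positive Translations

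In this section we prove that the program of Example 1 has no positive translation substantially better than Savitch's.

**Theorem 1.** *For all integers $d,\eta\ge1$ there are an integer $e$ and a real $\varepsilon>0$ such that, for all sufficiently large $n$, every positive translation of $\mathsf{Token}_{d,e}$ for universe size $n$ satisfies the following.*

1. *$v+\log\ell\ \ge\ \varepsilon n^{2d}$.*
2. *If $v,\ell\le n^\eta$, then $r\ge\varepsilon n^d/\log n$.*
3. *If $v,\ell\le n^\eta$ and $r\le n^d$, then $v\ge\varepsilon\, r\,n^d\,2^{\varepsilon n^d/r}$.*

We first reduce the theorem to a statement about monotone formulas. We then construct an unsatisfiable system of constraints. It can be refuted by an exponentially long induction that looks at few variables at a time, but an adversary can answer many questions about it without contradiction. Finally, we turn these two properties into a space upper bound and a formula lower bound.

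### 4.1 The simulation of positive machines

A *positive machine* has finitely many states, among them a start state and some final states, and $M$ memory bits, initially zero. A transition $(q,i,\beta,\beta',q')$ applies in state $q$ if bit $i$ equals $\beta$. It sets this bit to $\beta'$ and enters $q'$. Each transition is either unguarded or guarded by one input variable.

We identify an input with its set $E$ of true variables. The machine accepts $E$ if it can reach a final state using only unguarded transitions and transitions whose guards are in $E$. Its graph of configurations is thus a monotone nondeterministic branching program.

A *monotone formula* is a tree of $\wedge$ and $\vee$ gates whose leaves are variables or constants. Let $r,v_1,\dots,v_r$ be positive integers. Suppose that every path from the root contains at most $r$ gates, the $h$-th of which has at most $2^{v_h}$ children. We then say that the formula has *$r$ levels* and *weight* $v_1+\dots+v_r$.

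We use the balancing theorem for monotone formulas (Wegener 1983): a monotone formula with $\ell$ leaves is equivalent to one with binary gates and depth $O(1+\log\ell)$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $b\ge24$ be a multiple of $8$, let $k$ be a multiple of $4$ with $16\le k\le2^b$, and put $s=kb$. There is a monotone function $f$ of at most $2^{Cb}$ variables such that:*

1. *A positive machine with at most $2^{Cb}$ states and $Cs$ memory bits computes $f$.*
2. *Every monotone formula for $f$ with $r$ levels and weight $v\le2^{b/2}$ satisfies*
$$v\ \ge\ \frac{sr}{8}\left(2^{s/(16r)}-1\right)\ \ge\ \frac{s^2}{200}.\tag{1}$$

Given a large number $s_0$, take $b=8\lceil\log s_0\rceil$ and $k=4\lfloor s_0/(4b)\rfloor$. Then $s=\Theta(s_0)$ and $2^{b/2}\ge s^2$. Balancing gives the following consequence.

**Corollary 1.** *For every sufficiently large $s$, some monotone function of $s^{O(1)}$ variables has a monotone nondeterministic branching program of size $2^{O(s)}$ and needs monotone formulas of size $2^{\Omega(s^2)}$.*

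*Proof of Theorem 1 from Theorem 2.* Put $b=8\lceil(d+\eta)\log n\rceil$, and let $k$ be the largest multiple of 4 with $2Ckb\le n^d$. For large $n$, Theorem 2 applies, $s\ge n^d/(4C)$, and $2^{b/2}\ge n^{4(d+\eta)}$. Choose a constant $e$ with $2^{Cb}\le n^e$.

Name the states of the machine by distinct $e$-tuples. Name the pairs $(i,\beta)$, where $i$ is a memory position and $\beta$ a bit, by distinct $d$-tuples. For an input $E$, define a database as follows:

- `start` and `final` list the start state and the final states.
- `init` contains the places $(i,0)$, and `other` is inequality on $[n]^d$.
- `step` contains $(q,(i,\beta),(i,\beta'),q')$ exactly when $(q,i,\beta,\beta',q')$ is a transition that is unguarded or has its guard in $E$.

Along every derivation from `accept`, the parameter `S` contains exactly one of $(i,0)$ and $(i,1)$ for each $i$, and the recursive rule performs one transition. Hence the program accepts this database exactly when $f(E)=1$.

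Every input atom is now a constant or a variable of $f$. Substitute these into the translation, expand each block into one gate, and balance the copies of the matrix. We obtain a monotone formula for $f$ with $r'=r+\delta$ levels and weight $v'=v+\delta$, where $1\le\delta=O(1+\log\ell)$. By Theorem 2,
$$v'\ge\min\{2^{b/2},\,s^2/200\}=\Omega(n^{2d}),$$
which proves the first claim.

Suppose that $v,\ell\le n^\eta$. Then $\delta=O(\log n)$ and $v'\le2^{b/2}$. Inequality (1) gives $2^{s/(16r')}\le1+8v'$, and so $r'=\Omega(n^d/\log n)$. For large $n$ it follows that $\delta\le r\le v$, whence $r'\le2r$ and $v'\le2v$. This proves the second claim. It also gives
$$2v\ge\frac{sr}{8}\left(2^{s/(32r)}-1\right).$$
If $r\le n^d$, the exponent is at least $1/(128C)$, so subtracting 1 loses only a constant factor. This proves the third claim. ∎

### 4.2 Representation of time

We now prove Theorem 2. Fix $b$, $k$ and $s$ as in its statement. In the rest of this section, all constants hidden by $O(\cdot)$ are absolute. Put
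$$\Sigma=\{0,1\}^b,\qquad B=2^{b/2},\qquad T=2^{s/8}.$$

Our computation will run for $T$ periods, which we call *columns*. We cannot afford separate storage for every column. Instead, the storage is divided into *pages* $(j,\sigma)\in[k]\times\Sigma$, and each column is given $k$ of them.

Identify $\Sigma^k$ with the field of $2^s$ elements, and identify integers below $2^s$ with field elements through binary notation. For a polynomial $H$ over this field, write $H(c)=(H_1(c),\dots,H_k(c))$. The pages of a column $c\in[T]$, and of a set $J$ of columns, are
$$\Pi(c)=\{(j,H_j(c)):j\in[k]\},\qquad \Pi(J)=\bigcup_{c\in J}\Pi(c).$$

**Lemma 1.** *There is a polynomial $H$ of degree less than $B$ such that $|\Pi(J)|\ge k|J|/2$ for all $J\subseteq[T]$ with $|J|\le B$.*

*Proof.* Choose the $B$ coefficients uniformly at random, and fix $J$ of size $a\le B$. The $ak$ words $H_j(c)$, for $c\in J$, are independent and uniform. Reveal them one by one. Each repeats an earlier page with conditional probability at most $a/2^b\le2^{-b/2}$. So the probability of at least $ak/2$ repetitions is at most $2^{ak}2^{-akb/4}$.

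There are at most $T^a=2^{akb/8}$ sets of size $a$. The total probability of failure is therefore at most $\sum_{a\ge1}2^{ak(1-b/8)}\le\sum_{a\ge1}4^{-a}<1$. ∎

Fix such an $H$. We next describe a computation that produces its own page addresses. Each column will last $L$ steps. A *time* $\theta\in\{0,\dots,TL\}$ has *layer* $\theta\bmod L$ and column $\mathrm{col}(\theta)=\lceil\theta/L\rceil$. Thus time 0 forms an additional column 0, and every time is determined by its layer and its column.

**Lemma 2.** *There are integers $K=O(k)$ and $2\le L\le2^{O(b)}$, register contents $R^0,\dots,R^{TL}\in\Sigma^K$, and, for each layer $t$, maps*
$$\mathrm{op}_t:[K]\to[K],\qquad \mathrm{ad}_t:[k]\to[K],\qquad g_{t,i}:\Sigma^2\to\Sigma\quad(i\in[K]),$$
*such that the following hold for all $\theta<TL$, $i\in[K]$ and $j\in[k]$, with $t=\theta\bmod L$:*

- *(R1) $R^{\theta+1}_i=g_{t,i}\big(R^\theta_i,R^\theta_{\mathrm{op}_t(i)}\big)$.*
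- *(R2) $R^\theta_{\mathrm{ad}_t(j)}=H_j(\mathrm{col}(\theta+1))$.*
- *(R3) $R^\theta_K=0$, whereas $R^{TL}_K\ne0$.*

*Proof.* Use a counter, a *current* table and a *next* table, each of $k$ registers. Add $O(k)$ scratch registers and a flag, which is register $K$ and is initially zero. At time $cL$, the counter will hold $c+1$ and the next table will hold $H(c+1)$. Choose $R^0$ accordingly.

The step from layer 0 copies the next table into the current table. The other $L-1$ steps execute a fixed straight-line program that leaves the current table unchanged. It increments the counter and writes the value of $H$ at the counter into the next table. Its last instruction sets the flag to the truth value of "the counter equals $T+1$".

With Horner's rule and shift-and-add multiplication, this takes $O(s)$ bits of storage and $O(Bs^2)\le2^{O(b)}$ instructions. Each instruction replaces one bit by a Boolean function of itself and one other bit. All steps therefore have the form (R1), and (R3) holds. For (R2), let $\mathrm{ad}_0(j)$ be register $j$ of the next table, and let $\mathrm{ad}_t(j)$ be register $j$ of the current table when $t\ne0$. ∎

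### 4.3 The system of constraints

The variables of our system are called *slots*, and $V$ denotes their set. There are two kinds:

- The *root* slots $o_1,\dots,o_K$ have layer 0 and lie on no page.
- An *ordinary* slot $(t,\pi,\omega)$ has a layer $t$, lies on a page $\pi$, and has an index $\omega\in\{0,\dots,\lceil4K/k\rceil\}$.

The *window* $W_0$ consists of the root slots. For $\theta\ge1$, the window $W_\theta$ consists of the ordinary slots of layer $\theta\bmod L$ on the pages $\Pi(\mathrm{col}(\theta))$. Every window has $O(k)$ slots. Consecutive windows have different layers and are therefore disjoint.

The set $\Gamma$ of *values* consists of $\bot$ and all tuples $(\tau,i,a,\tau',u')$, where $\tau,a,\tau'\in\Sigma$, $i\in[K]$, and $u'$ is an ordinary slot. Such a tuple says that register $i$ of the configuration tagged $\tau$ contains $a$. It also says that the next configuration is tagged $\tau'$ and keeps register $i$ in slot $u'$. Both $|V|$ and $|\Gamma|$ are at most $2^{O(b)}$.

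In the constraints, $*$ stands for an arbitrary entry.

- (C1) The value of $o_i$ has the form $(0,i,R^0_i,*,*)$.
- (C2) No slot has a value $(*,K,a,*,*)$ with $a\ne0$.

The remaining constraints apply to any two slots $u,w$, possibly equal, that have the same layer $t$ and values $(\tau,i,a,\tau',u')$ and $(\tau,i_1,a_1,\tau'_1,*)$ with the same first entry. Let $(j,\sigma)$ be the page of $u'$.

- (C3) The layer of $u'$ is $(t+1)\bmod L$, and $\tau'=\tau'_1$.
- (C4) If $i_1=\mathrm{ad}_t(j)$, then $\sigma=a_1$.
- (C5) If $i_1=\mathrm{op}_t(i)$, then the value of $u'$ has the form $(\tau',i,g_{t,i}(a,a_1),*,*)$.

An instance of (C1) or (C2) inspects the value of one slot. An instance of (C3) or (C4) inspects $u$ and $w$, and an instance of (C5) also inspects $u'$. A partial assignment from $V$ to $\Gamma$ is *consistent* if it satisfies every instance whose inspected slots are all assigned.

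**Lemma 3.** *There are no assignments $z_\theta:W_\theta\to\Gamma$, for $0\le\theta\le TL$, such that $z_\theta\cup z_{\theta+1}$ is consistent for every $\theta<TL$.*

*Proof.* Suppose that such assignments exist. We show by induction on $\theta$ that there are a tag $\tau$ and slots $u_1,\dots,u_K\in W_\theta$ with $z_\theta(u_i)=(\tau,i,R^\theta_i,*,*)$. For $\theta=0$ this is (C1).

Assume the claim for $\theta<TL$. Let $t=\theta\bmod L$, and let $u'_i$ be the last entry of $z_\theta(u_i)$. By (C3), all the $u_i$ name the same next tag $\tau'$, and each $u'_i$ has the layer of $\theta+1$.

Let $u'_i$ lie on page $(j,\sigma)$. Constraint (C4), with $w=u_{\mathrm{ad}_t(j)}$, and property (R2) give $\sigma=H_j(\mathrm{col}(\theta+1))$. Hence $u'_i\in W_{\theta+1}$. Now (C5), with $w=u_{\mathrm{op}_t(i)}$, and (R1) give $z_{\theta+1}(u'_i)=(\tau',i,R^{\theta+1}_i,*,*)$.

At time $TL$, the claim contradicts (C2) and (R3). ∎

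The contradiction is nevertheless hard to locate. The *$(q,r)$-game* has at most $r$ rounds. In each round a questioner names a possibly empty set of slots not named before, and an adversary assigns values to them. At most $q$ slots may be named in total. The adversary wins if the assignment remains consistent.

**Lemma 4.** *If $0\le q\le B$, $r\ge1$ and*
$$(r+1)\Big(1+\frac{8q}{kr}\Big)^r\le T,$$
*then the adversary has a winning strategy in the $(q,r)$-game.*

The proof is in Appendix A.1. The adversary pretends that the computation is stored up to some column and absent from a later column onward, and keeps a long undecided interval between the two. A register may be stored on any page of its column, so the adversary can postpone its choice until most of these pages have been used. By Lemma 1, $q$ questions force this in only $O(q/k)$ columns.

### 4.4 The hard function

We pass from constraints to a monotone function by the indexing method of Raz and McKenzie (1999). Let $N=|V|$ and $\gamma=|\Gamma|$. Choose $\kappa=2^{C_0b}$ and $m=\kappa^2$, where the absolute integer constant $C_0\ge2$ is large enough that
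$$\kappa\ \ge\ 32\,B N^2\gamma\log m.\tag{2}$$

The variables of $f$ are the partial maps from $V$ to $[m]$ that are defined on one, two or three slots. There are at most $2^{O(b)}$ of them.

**Definition 3.** For a set $E$ of variables, $f(E)=1$ if and only if there are maps $p_\theta:W_\theta\to[m]$, for $0\le\theta\le TL$, with the following property: for every $\theta<TL$, all restrictions of $p_\theta\cup p_{\theta+1}$ to one, two or three slots belong to $E$.

**Lemma 5.** *A positive machine with $2^{O(b)}$ states and $O(s)$ memory bits computes $f$.*

*Proof.* The memory holds two copies of the registers and the maps $p_\theta$ and $p_{\theta+1}$. Each map is a list of $O(k)$ entries from $V\times[m]$, and each entry has $O(b)$ bits. The state holds the layer and a constant number of indices and words of $O(b)$ bits.

The machine writes $R^0$, guesses $p_0$, and repeats the following steps:

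1. List $W_{\theta+1}$ using (R2), and guess $p_{\theta+1}$.
2. For each set of one, two or three entries of the two lists, load the entries into the state and take a transition guarded by the variable that they form.
3. Update the registers by (R1), advance the layer, and discard $p_\theta$.
4. Accept if register $K$ is nonzero.

By (R3), an accepting run performs exactly $TL$ repetitions. Such a run exists exactly when $f(E)=1$. ∎

**Lemma 6.** *If $f$ has a monotone formula with $r$ levels and weight $v\le B$, then the adversary has no winning strategy in the $(\lfloor v/b\rfloor,r)$-game.*

The proof is in Appendix A.2.

*Proof of Theorem 2.* The first claim is Lemma 5. For the second, Lemmas 4 and 6, with $q=\lfloor v/b\rfloor$, give
$$(r+1)\Big(1+\frac{8v}{sr}\Big)^r>2^{s/8}.$$
Since $r\le v\le B$ and $k\ge16$, we have $r+1\le2^b\le2^{s/16}$. Thus $1+8v/(sr)>2^{s/(16r)}$, which is the first inequality of (1). The second follows from $2^x-1\ge x\ln2$ and $(\ln2)/128>1/200$. ∎

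## 5 Translation of Negation-Free Linear Programs

We now show that the bounds of Theorem 1 are attained. The construction is the one outlined by Charalambidis et al. (2026), with the usual generalization that splits a path into several parts. The only additional work is to keep the input atoms unnegated and to use each lower stratum a constant number of times.

**Theorem 3.** *For every negation-free stratified linear second-order program of width at most $d$, where $d\ge1$, there is a constant $C$ with the following property. For all $n\ge2$ and all integers $1\le h\le n^d$, the program has a positive translation with*
$$r\le Ch,\qquad v\le h\,n^d\,2^{Cn^d/h},\qquad \ell\le n^C\,2^{Cn^d/h}.$$

*Proof.* Every predicate is monotone in its relational arguments. This follows by induction on strata and, within a stratum, on the length of a derivation. Indeed, if we enlarge the relational parameters of a rule instance, then all expressions built from variables and lower predicates can only grow. The nonrecursive atoms remain true, and the recursive atom remains true by the inner induction.

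Encode relations by their truth tables, and individuals by $\lceil\log n\rceil$ bits under a fixed surjection onto $[n]$. By induction on strata we construct, for each predicate $\mathsf p$, a formula $\Phi_{\mathsf p}$ that defines it on encoded arguments. For an input predicate, take $\bigvee_{\bar a}(\bar X=\bar a\wedge\mathsf p(\bar a))$.

First we define a formula $[\mathsf A]$ for each equality or atom $\mathsf A$ that contains only predicates already treated. Equalities and applications of relation variables have quantifier-free formulas of polynomial size in the encoding bits. For the other atoms, put
$$[\mathsf p(\mathsf E_1,\dots,\mathsf E_j)]=\exists Y_1\cdots Y_j\Big(\Phi_{\mathsf p}(Y_1,\dots,Y_j)\wedge\bigwedge_iY_i\sqsubseteq\mathsf E_i\Big).$$
Here $Y\sqsubseteq\mathsf E$ means equality for individuals and $\forall\bar Z\,(\neg Y(\bar Z)\vee[\mathsf E(\bar Z)])$ for relations. This recursion on the nesting of arguments terminates, and it is correct by monotonicity.

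Next, encode the ground atoms of the current stratum, together with a special goal $\mathit{done}$, by $M=O(n^d)$ bits. Let $G_0(u,w)$ say that $u=w$, or that some rule instance has head $u$, has true nonrecursive literals, and satisfies one of the following:

- Its recursive atom is $\mathsf q(\bar{\mathsf E})$, and $w=\mathsf q(\bar Y)$ with $Y_i\sqsubseteq\mathsf E_i$ for all $i$.
- It has no recursive atom, and $w=\mathit{done}$.

By linearity and monotonicity, an atom is true exactly when a $G_0$-path leads from it to $\mathit{done}$. Such a path needs at most $2^M$ steps. Put $t=\lceil2^{M/h}\rceil$ and
$$G_{i+1}(u_0,u_t)=\exists u_1\cdots u_{t-1}\,\forall u\,\forall w\,\Big(G_i(u,w)\ \vee\ \bigwedge_{j=1}^t\,(u,w)\ne(u_{j-1},u_j)\Big).$$
Then $G_i$ expresses reachability in at most $t^i$ steps. We set $\Phi_{\mathsf p}(\bar Y)=G_h(\mathsf p(\bar Y),\mathit{done})$.

Each $\Phi_{\mathsf p}$ contains a constant number of formulas for lower predicates. Apart from these, it has $O(h)$ blocks, $O(htM)$ quantified variables and $O(htM)+n^{O(1)}$ leaves. The number of strata is constant, so the same bounds hold for $\Phi_{\mathtt{accept}}$ as a whole. No quantifier or input atom lies under a negation. Renaming variables and moving the quantifiers to the front gives the required translation. ∎

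The choices $h=n^d$ and $h=\lceil n^d/\log n\rceil$ give the first two upper bounds of Table 1, both with matrices of polynomial size.

## 6 Future Work: Beyond Positive Translations

Two restrictions in Theorem 1 cannot be removed without settling a major open problem. Suppose that $\mathsf{PSPACE}$ has polynomial-size Boolean formulas, which has not been ruled out. Then every program has a quantifier-free translation $\psi$ of polynomial size that may negate input atoms. This explains the restriction to positive translations.

Under the same supposition, $\exists D'\,(D'\subseteq D\wedge\psi(D'))$ is a positive translation with one block, where $D$ stands for the input atoms and $D'$ for a quantified copy of them. It is correct because the queries of our programs are monotone in the database. This explains why the program in our bound on blocks depends on the size bound $n^\eta$.

Other questions seem more accessible. The arity $e$ in our proof is a large constant, and it would be useful to know the least input arity for which $\Omega(n^{2d})$ variables are needed. Theorem 1 also does not cover a compiler that first evaluates an arbitrary first-order Datalog program on the database and inserts the results into the matrix. A bound for such compilers would follow from a version of Theorem 2 in which the leaves of the formula are polynomial-size monotone circuits.

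## Appendix A: Proofs of Section 4

### A.1 The adversary

The way pages are allocated below is a variant of a standard closure argument for expanders; compare Feldman et al. (1988) and Razborov (2016).

*Proof of Lemma 4.* A *cell* is a pair $(\theta,i)$ of a time and a register, and its column is $\mathrm{col}(\theta)$. The adversary maintains the following data:

- An injective partial *placement* of cells, which puts $(\theta,i)$ in a slot of $W_\theta$. Placed cells never move. Initially only the cells $(0,i)$ are placed, in the slots $o_i$.
- A set $S$ of *requested* pages and a set $\mathcal C\subseteq[T]$ of *closed* columns, both initially empty. The pages in $U=S\cup\Pi(\mathcal C)$ are called *used*.
- Integers $\lambda<\rho$, initially $0$ and $T$.
- Distinct tags $\mathrm{tag}(c)\in\Sigma$, given to columns when first needed, with $\mathrm{tag}(0)=0$.

Each named slot will cause at most two pages to be requested and at most two tags to be issued. Hence $|S|\le2q$ and
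$$4|S|/k\le 8q/k\le B/2.$$
There are enough tags because $2q+1\le2^b$.

**Requesting pages.** We maintain three invariants. They hold initially by Lemma 1.

- (I1) $|\Pi(\mathcal C)\setminus S|\le k|\mathcal C|/4$ and $|\mathcal C|\le4|S|/k$.
- (I2) Every $J\subseteq[T]\setminus\mathcal C$ with $|J|\le B/2$ satisfies $|\Pi(J)\setminus U|\ge k|J|/4$.
- (I3) All cells of closed columns are placed. Every ordinary slot that holds a cell or has been answered lies on a used page.

To *request* a set of pages, let $U_0$ be the current value of $U$ and add the pages to $S$. This preserves (I1). Then, as long as some $J$ violates (I2), add $J$ to $\mathcal C$ and update $U$.

Each addition preserves the first inequality of (I1), by the choice of $J$. After the addition we have $|\mathcal C|\le B$, so Lemma 1 gives
$$k|\mathcal C|/2\ \le\ |\Pi(\mathcal C)|\ \le\ |S|+k|\mathcal C|/4.$$
This is the second inequality of (I1). A violating set is nonempty, so the loop terminates, and then (I2) holds.

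At most $B/2$ columns were closed during this request. Since (I2) held beforehand, every subset $J$ of them has at least $k|J|/4$ pages outside $U_0$. Apply Hall's theorem to $k/4$ copies of each such column. It gives each newly closed column $k/4$ of its own pages outside $U_0$, with no page given twice.

In every layer, these $k/4$ pages have at least $K$ slots of nonzero index. By (I3), all these slots are empty and unanswered. Put the unplaced cells of the column in them, in the appropriate layers. This restores (I3).

**Playing a round.** When the questioner names a set $I$, the adversary proceeds as follows.

1. Request the pages of the ordinary slots in $I$.
2. Let $\nu$ be the number of closed columns strictly between $\lambda$ and $\rho$. They divide $[\lambda,\rho]$ into $\nu+1$ intervals, whose endpoints are these columns, $\lambda$ and $\rho$. Replace $[\lambda,\rho]$ by a longest one.
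3. Consider in turn each slot of $I$ that holds a cell $(\theta,i)$ with $\mathrm{col}(\theta)\le\lambda$. If $(\theta+1,i)$ is unplaced, choose an unused page $\pi$ of its column and request $\{\pi\}$. If the cell is still unplaced, put it in $((\theta+1)\bmod L,\pi,0)$.
4. Give each slot considered in step 3 the value
$$\big(\mathrm{tag}(\mathrm{col}(\theta)),\ i,\ R^\theta_i,\ \mathrm{tag}(\mathrm{col}(\theta+1)),\ u'\big),$$
where $u'$ holds $(\theta+1,i)$. Give all other slots of $I$ the value $\bot$.
5. Increase $\lambda$ by one.

In step 3 we have $\lambda<\rho\le T$, so $\theta<TL$ and the cell $(\theta+1,i)$ exists. If it is unplaced, then its column is not closed, and (I2) supplies the page $\pi$. The chosen slot is empty because $\pi$ was unused and requests never fill slots of index 0. So the round can be played whenever it starts with $\lambda<\rho$.

**The interval does not vanish.** Let $\nu_h$ be the value of $\nu$ in round $h$. The number $\lambda$ never decreases and $\rho$ never increases, so a column counted in one round is never counted again. Thus $\sum_h\nu_h\le|\mathcal C|\le8q/k$.

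Round $h$ divides $\rho-\lambda$ by at most $\nu_h+1$ and then subtracts one. By the inequality of arithmetic and geometric means, after $h\le r$ rounds we have
$$\rho-\lambda\ \ge\ \frac{T}{\prod_{j\le h}(\nu_j+1)}-h\ \ge\ \frac{T}{(1+8q/(kr))^r}-r\ \ge\ 1.$$

**The answers are consistent.** Between rounds, every placed cell belongs to a closed column or to a column at most $\lambda$. Hence, immediately after step 2, every placed cell has column at most $\lambda$ or at least $\rho$. Step 3 puts no cell in a slot of $I$, since the pages of these slots are already used. Moreover, no cell is ever put in an answered slot.

It follows that a slot answered by $\bot$ either stays empty or holds a cell whose column is at least the final value of $\rho$. On the other hand, the slot $u'$ in a value of step 4 holds a cell whose column is at most the final value of $\lambda$. Therefore $u'$ is never answered by $\bot$, in an earlier round, the same round or a later one.

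The root slots hold cells of column 0, so (C1) holds. Every value other than $\bot$ describes a time below $TL$, so (C2) follows from (R3). Two such values with the same tag, in slots of the same layer, describe the same time $\theta$. They therefore name the same next tag, and their last entries lie in $W_{\theta+1}$. This gives (C3) and, by (R2), also (C4). Finally, if $u'$ has been answered, then its value describes $(\theta+1,i)$, and (R1) gives (C5). ∎

### A.2 From formulas to the game

This part adapts known lifting techniques. The partition used at $\vee$ gates is the density-restoring partition of Göös et al. (2017). Lemma 7 is a version, for our alphabet, of the full range lemma of Lovett et al. (2022). Lifting that preserves rounds was developed by de Rezende et al. (2016). We give a complete argument for the parameters that we need.

We use Janson's inequality (Janson et al. 2000, Theorem 2.14). Select each element of a finite set independently with probability $p$, and let $(A_x)$ be a finite family of nonempty subsets. Then the probability that no $A_x$ is entirely selected is at most $\exp(-\mu^2/(2\Delta))$, where
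$$\mu=\sum_xp^{|A_x|},\qquad \Delta=\sum_{A_x\cap A_{x'}\ne\emptyset}p^{|A_x\cup A_{x'}|}.$$
The second sum is over ordered pairs and includes $x=x'$.

A *table* is a map $y:V\times[m]\to\Gamma$. We write $x_I$ for the restriction of a map $x$ to $I$.

**Lemma 7.** *Let $F\subseteq V$ and $Z\subseteq[m]^F$ be nonempty. Suppose that a uniform $x\in Z$ satisfies $\Pr[x_I=\beta]\le2\kappa^{-|I|}$ for all $I\subseteq F$ and $\beta\in[m]^I$. Give each $x\in Z$ a target $z^x\in\Gamma^F$, and say that a table $y$ matches $x$ if $y(u,x_u)=z^x_u$ for all $u\in F$. Then the fraction of tables that match no element of $Z$ is at most $\exp(-\kappa/(8N\gamma))$.*

*Proof.* In a uniform table, each position of $F\times[m]$ independently offers one uniform value. Consider a second experiment in which each position offers *all* values with probability $1/\gamma$, and no value otherwise. In either experiment, call an outcome successful if some $x$ is offered $z^x_u$ at $(u,x_u)$ for every $u\in F$.

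Change the positions from the first experiment to the second, one at a time, and condition on the offers of all other positions. Either success is already certain, or there is a set $G\subseteq\Gamma$ such that success occurs exactly when the present position offers a member of $G$. If $G$ is empty, nothing changes. Otherwise the probability of success changes from $|G|/\gamma$ to $1/\gamma$. So it suffices to bound the probability of failure in the second experiment.

Apply Janson's inequality with $p=1/\gamma$ and $A_x=\{(u,x_u):u\in F\}$. For independent uniform $x,x'\in Z$,
$$\frac{\Delta}{\mu^2}\ \le\sum_{\emptyset\ne I\subseteq F}\gamma^{|I|}\Pr[x_I=x'_I]\ \le\ 2\Big(\big(1+\gamma/\kappa\big)^N-1\Big)\ \le\ \frac{4N\gamma}{\kappa}.$$
The last step uses $N\gamma\le\kappa$. The claim follows. ∎

*Proof of Lemma 6.* For $x\in[m]^V$, let $E^+_x$ consist of the restrictions of $x$ to one, two or three slots. Then $f(E^+_x)=1$, as witnessed by the restrictions of $x$ to the windows.

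For a table $y$, let $E^-_y$ consist of those variables $\beta$ for which the partial assignment $u\mapsto y(u,\beta(u))$ is consistent. Then $f(E^-_y)=0$. Indeed, every constraint inspects at most three slots, so witnesses $p_\theta$ would give assignments $z_\theta(u)=y(u,p_\theta(u))$ that contradict Lemma 3.

Let $v_1,\dots,v_r$ witness that the formula has weight $v$, and put $\bar v_h=v_1+\dots+v_h$. Suppose that the adversary has a winning strategy. We walk from the root of the formula to a leaf. After passing $h$ gates, we maintain:

- a set $Q$ of slots named in at most $h$ rounds, with the strategy's answers $z:Q\to\Gamma$;
- a map $\xi:Q\to[m]$;
- a set $X\subseteq[m]^V$ and a set $Y$ of tables.

They satisfy the following conditions.

- (J1) The current subformula accepts $E^+_x$ for all $x\in X$ and rejects $E^-_y$ for all $y\in Y$.
- (J2) $x_Q=\xi$ for all $x\in X$, and $y(u,\xi(u))=z(u)$ for all $y\in Y$ and $u\in Q$.
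- (J3) A uniform $x\in X$ satisfies $\Pr[x_I=\beta]\le\kappa^{-|I|}$ for all $I\subseteq V\setminus Q$ and $\beta\in[m]^I$.
- (J4) $|X|\ge m^N2^{-2\bar v_h}\kappa^{-|Q|}$.
- (J5) $Y$ contains at least a fraction $2^{-\bar v_h}(2m^N)^{-h}$ of all tables.

At the root, $Q$ is empty, $X=[m]^V$, and $Y$ contains all tables.

We note two consequences of these conditions. The first half of (J2) gives $|X|\le m^{N-|Q|}$. Together with (J4) and $m=\kappa^2$, this yields $\kappa^{|Q|}\le2^{2v}$. Since $\kappa\ge2^{2b}$,
$$|Q|\le v/b.\tag{3}$$
Also, since $r\le v\le B$, condition (J5) and inequality (2) show that the fraction of tables in $Y$ is at least
$$2^{-3BN\log m}\ \ge\ 2\exp(-\kappa/(8N\gamma)).\tag{4}$$

**An $\wedge$ gate.** Every child accepts all the inputs $E^+_x$. Some child rejects $E^-_y$ for at least a fraction $2^{-v_{h+1}}$ of $Y$. Move to this child and keep only those tables.

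**An $\vee$ gate.** We remove disjoint *parts* from $X$ until fewer than half of its elements remain. To form a part, choose a child that accepts $E^+_x$ for at least a fraction $2^{-v_{h+1}}$ of the remaining elements $x$. Let $X'$ be the set of these elements, so that $|X'|\ge2^{-2v_{h+1}}|X|$.

Choose an inclusion-maximal $I\subseteq V\setminus Q$ for which some $\beta\in[m]^I$ satisfies
$$\Pr_{x\in X'}[x_I=\beta]\ge\kappa^{-|I|}.$$
Such a set exists because the empty set qualifies. The part is $\{x\in X':x_I=\beta\}$.

With the chosen child, the set $Q\cup I$ and the map $\xi\cup\beta$, this part satisfies all the conditions on $X$ for $h+1$. In particular, (J3) follows from the maximality of $I$. The derivation of (3) therefore gives $|Q\cup I|\le v/b$. So $I$ is a legal next question, and the strategy has an answer to it.

Put $F=V\setminus Q$, which is nonempty because $|Q|\le B<N$. Give each element of a part a target in $\Gamma^F$ that extends the strategy's answer to the question $I$ of that part. Let $Z$ be the union of the parts. All its elements agree on $Q$, so we may regard it as a subset of $[m]^F$.

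Since $|Z|\ge|X|/2$, condition (J3) implies the hypothesis of Lemma 7. By (4), at least half of the tables in $Y$ match some element of $Z$. Hence one element $x\in Z$ is matched by at least a fraction $1/(2m^N)$ of $Y$.

Replace $X$ by the part containing $x$, and replace $Y$ by the tables in $Y$ that match $x$. Play the question $I$ of this part, extend $Q$, $\xi$ and $z$ accordingly, and move to the child of the part. Conditions (J1)–(J5) hold again.

**A leaf.** Since $X$ and $Y$ are nonempty, the leaf is not a constant. It is therefore a variable $\beta$, which by (J1) is a restriction of every $x\in X$. By (J3), no coordinate outside $Q$ is constant on $X$, so $\beta$ is a restriction of $\xi$.

For $y\in Y$, condition (J2) now shows that $u\mapsto y(u,\beta(u))$ is a restriction of $z$. The strategy is winning, so $z$ is consistent. Thus $\beta\in E^-_y$ and the leaf accepts $E^-_y$, contradicting (J1). ∎
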